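# A Short Proof of Good-for-MDP Limit-determinization for Emerson-Lei Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** John, Jantsch, Baier and Klüppelholz showed that every transition-based Emerson-Lei automaton (TELA) has an equivalent limit-deterministic, good-for-MDP Büchi automaton of single-exponential size. Consequently, the maximal probability of a TELA property in a finite Markov decision process (MDP) is computable in single-exponential time. Their proof relies on a Safra-style determinization and on the bottom strongly connected components of a finite Markov chain. We give a short proof that uses neither. It applies to their construction, with two slips in its definition corrected, and gives the same bounds. The automaton has only countably many ways to enter its deterministic part, and a successful entry can always be postponed. Hence a finite prefix of the input suffices to choose an entry, with arbitrarily small loss of probability.

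## 1 Introduction

Automata on infinite words are a standard way to specify the behavior of probabilistic systems. The usual analysis combines an MDP with a deterministic automaton. For Emerson-Lei automata, whose acceptance condition is an arbitrary positive Boolean formula, determinization costs a double exponential [14].

Good-for-MDP (GFM) automata [6] avoid this cost. They may be nondeterministic, provided that a scheduler can make their choices without seeing the future and without lowering the optimal probability. John, Jantsch, Baier and Klüppelholz [9, Sec. 5] construct a GFM automaton of single-exponential size for every TELA. It runs a subset construction and, at a moment of its choice, jumps into one of several deterministic breakpoint components.

Although the construction is simple, its GFM proof is not. That proof removes the Fin atoms, determinizes each disjunct of the acceptance condition by the method of Schewe and Varghese [16], and multiplies the resulting Rabin automata. It then passes to a finite-memory scheduler and to the bottom strongly connected components (BSCCs) of a product chain. Finally, it adapts the soundness proof of [16] to extract a suitable jump from each accepting BSCC.

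**Contribution.** We reprove the correctness and size bounds of both breakpoint-based constructions of [9] (Theorem 3.3), the GFM property (Proposition 4.4), and the single-exponential model-checking bound for finite MDPs (Theorem 4.5). The two corrections to the definition are explained after Definition 3.2. The GFM proof has three steps.

1. A word is accepted exactly if one of countably many jumps succeeds on it.
2. A successful jump can be replaced by one at any later time, computed from the letters read in between.
3. Up to a small error, finitely many jumps suffice, and a finite prefix predicts which of them succeed. The scheduler reads that prefix, picks a jump predicted to succeed, and takes its postponed version.

The only probabilistic tool is the approximation of an event by an event that depends on finitely many letters. No equivalent deterministic automaton, finite-memory scheduler, BSCC or end component occurs in the GFM proof. It therefore applies unchanged to countable MDPs.

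**Related work.** The automata considered here are those of [9]. A journal version appeared as [10]; our comparisons refer to the arXiv version of [9]. The construction builds on the breakpoints of Miyano and Hayashi [13], the limit-determinization of Courcoubetis and Yannakakis [3], and its extensions to generalized Büchi acceptance [2,5]. Our proof of language equivalence is a condensed form of the classical König and descending-chain arguments (see [2,3,9]), and we claim no new idea there.

Quantitative analysis of finite MDPs against automata goes back to [4]. The analysis of the subset and breakpoint constructions by Hahn et al. [5] goes through a deterministic Rabin automaton. Later GFM proofs simulate an automaton already known to be GFM [6,7], or reduce to finite Markov chains by means of a deterministic parity automaton [15].

The idea closest to ours is due to Sickert, Esparza, Jaax and Křetínský [17]. They use the fact that the jump of their automata for LTL can be delayed, together with the recurrent structure of a finite MDP. Finite-horizon approximation is also a familiar device for countable MDPs (see, e.g., [11]). What we add is the combination of delay and approximation, which makes an analysis of recurrence unnecessary.

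## 2 Preliminaries

**Automata.** A TELA is a tuple $\mathcal A=(Q,\Sigma,\delta,I,\alpha)$ with finite state set $Q$, finite alphabet $\Sigma$, transitions $\delta\subseteq Q\times\Sigma\times Q$ and initial states $I\subseteq Q$. The condition $\alpha$ is a positive Boolean combination of atoms $\mathrm{Inf}(T)$ and $\mathrm{Fin}(T)$ with $T\subseteq\delta$. The constants true and false are written $\mathrm{Inf}(\delta)$ and $\mathrm{Inf}(\varnothing)$. We write $|\alpha|$ for the number of occurrences of atoms.

A *run* on $w=w_0w_1\ldots$ is a sequence of transitions $(q_t,w_t,q_{t+1})_{t\ge0}$ with $q_0\in I$. We say that it is in $q_t$ *at time $t$*. It satisfies $\mathrm{Inf}(T)$ if it uses $T$ infinitely often, and $\mathrm{Fin}(T)$ otherwise. The language $\mathcal L(\mathcal A)$ consists of the words with a run satisfying $\alpha$. We abbreviate $w_r\ldots w_{t-1}$ by $w[r,t)$.

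The automaton is *in DNF* if
$$\alpha=\bigvee_{i=1}^m\alpha_i,\qquad \alpha_i=\mathrm{Fin}(T^i_0)\wedge\bigwedge_{j=1}^{k_i}\mathrm{Inf}(T^i_j),\qquad k_i\ge1 .$$
We put $k=\max_i k_i$. Any condition $\beta$ can be brought into this form with $m\le2^{|\beta|}$ and $k\le|\beta|$. To do so, multiply out, merge the Fin atoms of each disjunct by taking the union of their sets, and pad with $\mathrm{Fin}(\varnothing)$ or $\mathrm{Inf}(\delta)$ where necessary.

A *Büchi automaton* has a condition $\mathrm{Inf}(F)$. It is *syntactically limit-deterministic* if some set $D$ of states is closed under transitions, each state of $D$ has at most one successor per letter, and $F\subseteq D\times\Sigma\times D$.

**Probabilistic systems.** An MDP $\mathcal M=(S,s_0,\mathrm{Act},P,\Sigma,L)$ has states $S$, initial state $s_0$, actions $\mathrm{Act}$ and labeling $L:S\to\Sigma$. Each state $s$ has at least one enabled action, and each enabled action $\gamma$ gives a distribution $P(s,\gamma,\cdot)$ on $S$. MDPs are finite unless stated otherwise, and have rational probabilities in algorithmic statements.

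A *scheduler* $\mathfrak S$ maps each finite path to an action enabled in its last state. It induces a probability measure $\Pr^{\mathfrak S}_{\mathcal M}$ on infinite paths, and thereby on their label words $L(s_0)L(s_1)\ldots$ The supremum of $\Pr^{\mathfrak S}_{\mathcal M}(E)$ over all schedulers is denoted by $\mathbf{Pr}^{\max}_{\mathcal M}(E)$.

A set $C\subseteq\Sigma^\omega$ is *prefix-determined* if, for some $t$, membership in $C$ depends only on the first $t$ letters. Besides König's lemma, we use two textbook facts. The second is needed only for the final algorithm and the remark preceding it.

**Fact 2.1** ([8, §13, Thm. D]). *Let $\mu$ be a Borel probability measure on $\Sigma^\omega$. For every Borel set $E$ and every $\eta>0$, some prefix-determined set $C$ satisfies $\mu(E\mathbin{\triangle}C)\le\eta$.*

Indeed, the sets that can be approximated in this way form a $\sigma$-algebra containing the cylinders.

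**Fact 2.2** ([1, Sec. 10.6]). *In a finite MDP, the maximal probability of visiting a given set of states infinitely often is attained by a scheduler and can be computed in polynomial time.*

## 3 Limit-determinization

Fix a TELA $\mathcal A$ in DNF with $n$ states. For $T\subseteq\delta$ and $R\subseteq Q$, let
$$\theta|_T(R,a)=\{q'\mid (q,a,q')\in T\text{ for some }q\in R\}.$$
We write $\theta=\theta|_\delta$, $\ \theta_i=\theta|_{\delta\setminus T^i_0}$ and $\theta_{i,j}=\theta|_{T^i_j\setminus T^i_0}$, and we extend $\theta$ and $\theta_i$ to finite words. An *$i$-path* is a path of $\mathcal A$ that avoids $T^i_0$.

**Definition 3.1.** The component $\mathcal{BP}_i$ has the states $(R,B,l)_i$ with $B\subseteq R\subseteq Q$ and $1\le l\le k_i$. On reading $a$, it computes
$$R'=\theta_i(R,a),\qquad B'=\theta_i(B,a)\cup\theta_{i,l}(R,a).$$
If $B'=R'\ne\varnothing$, it moves to $(R',\varnothing,(l\bmod k_i)+1)_i$, and this transition is a *breakpoint*. Otherwise it moves to $(R',B',l)_i$.

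**Definition 3.2.** The Büchi automata $\mathcal G^{\mathrm{LD}}$ and $\mathcal G^{\mathrm{GFM}}$ each consist of an initial component, the components $\mathcal{BP}_1,\ldots,\mathcal{BP}_m$, and *bridge* transitions. Their accepting transitions are the breakpoints.

- The initial component of $\mathcal G^{\mathrm{LD}}$ is $(Q,\delta)$, with initial states $I$. The bridges are $\big(q,a,(\{q'\},\varnothing,1)_i\big)$ for all $(q,a,q')\in\delta$ and all $i$.
- The initial component of $\mathcal G^{\mathrm{GFM}}$ has states $2^Q$, transitions $(X,a,\theta(X,a))$ and the single initial state $I$. The bridges are $\big(X,a,(R,\varnothing,1)_i\big)$ for all $R\subseteq\theta(X,a)$ and all $i$.

These are the automata of [9], up to two corrections. In the arXiv version, the counter has an extra value $0$, at which it waits for a transition from the deleted set $T^i_0$, and breakpoints with $R'=\varnothing$ are permitted. Read literally, a component would then accept exactly when its first coordinate becomes empty. We follow the evidently intended convention of [5,6]: the counter ranges over the Inf sets, and breakpoints are nonempty.

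**Theorem 3.3.** *The automata $\mathcal G^{\mathrm{LD}}$ and $\mathcal G^{\mathrm{GFM}}$ are syntactically limit-deterministic and recognize $\mathcal L(\mathcal A)$. They have at most $n+3^nmk$ and $2^n+3^nmk$ states, respectively.*

In particular, an arbitrary TELA with $n$ states and condition $\beta$ has an equivalent limit-deterministic Büchi automaton with $2^{O(n+|\beta|)}$ states.

The proof describes successful jumps without reference to the second and third coordinates of a breakpoint state. The same description will give the GFM property.

**Definition 3.4.** A *guess* is a triple $(p,R,i)$ with a time $p\ge1$, a set $R\subseteq Q$ and an index $1\le i\le m$. Given a word $w$, put $R_t=\theta_i(R,w[p,t))$ for $t\ge p$. For $p\le r\le t$ and $1\le j\le k_i$, let $B^j_{r,t}$ be the set of endpoints of $i$-paths that start in $R_r$, read $w[r,t)$ and use $T^i_j$.

The guess is *correct for $w$* if

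- **(a)** $R\subseteq\theta(I,w[0,p))$, and
- **(b)** for all $r\ge p$ and $1\le j\le k_i$ there is a $t>r$ with $B^j_{r,t}=R_t\ne\varnothing$.

**Lemma 3.5.** *A guess $(p,R,i)$ is correct for $w$ if and only if $\mathcal G^{\mathrm{GFM}}$ has an accepting run on $w$ that arrives in $(R,\varnothing,1)_i$ at time $p$ by a bridge. If $R$ is a singleton, the same holds for $\mathcal G^{\mathrm{LD}}$.*

**Lemma 3.6.** *If some guess is correct for $w$, then $w\in\mathcal L(\mathcal A)$. Conversely, every $w\in\mathcal L(\mathcal A)$ has a correct guess whose set is a singleton.*

The two lemmas and Theorem 3.3 are proved in Appendix A.

## 4 Probabilistic model checking

In the product of an MDP with an automaton, the scheduler also selects the transitions of the automaton.

**Definition 4.1** ([6,12]). Let $\mathcal G$ be a Büchi automaton with a single initial state $q_0$ and at least one successor for each state and letter. The MDP $\mathcal M\times\mathcal G$ has the pairs $(s,q)$ as states and starts in $(s_0,q_0)$. An action $(\gamma,q')$ is enabled in $(s,q)$ if $\gamma$ is enabled in $s$ and $(q,L(s),q')$ is a transition of $\mathcal G$. It leads to $(s',q')$ with probability $P(s,\gamma,s')$.

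Let $\Pi_{acc}$ be the set of paths whose run of $\mathcal G$ is accepting. The automaton $\mathcal G$ is *good-for-MDP* if every finite MDP $\mathcal M$ satisfies
$$\mathbf{Pr}^{\max}_{\mathcal M\times\mathcal G}(\Pi_{acc})=\mathbf{Pr}^{\max}_{\mathcal M}(\mathcal L(\mathcal G)).$$

Whether a guess is correct depends on the entire word, whereas a scheduler sees only a prefix. The first observation is that the scheduler loses nothing by waiting. For $\tau\ge p$, the *postponement* of $(p,R,i)$ to time $\tau$ along $w$ is the guess
$$\big(\tau,\ \theta_i(R,w[p,\tau)),\ i\big).$$
It depends on $w$ only through $w[0,\tau)$.

**Lemma 4.2.** *If a guess is correct for $w$, then so is each of its postponements along $w$.*

Postponement can turn a singleton into a larger set. This is why the argument needs the bridges of $\mathcal G^{\mathrm{GFM}}$ and does not apply to $\mathcal G^{\mathrm{LD}}$.

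The second observation is that a long enough prefix identifies a correct guess, except on a set of small probability. This holds for every distribution on words.

**Lemma 4.3.** *Let $\mu$ be a Borel probability measure on $\Sigma^\omega$ and let $\varepsilon>0$. There are a time $\tau\ge1$ and a map $f$, assigning to each $u\in\Sigma^\tau$ a guess $(\tau,R,i)$ with $R\subseteq\theta(I,u)$, such that*
$$\mu\{w\mid f(w[0,\tau))\text{ is correct for }w\}\ \ge\ \mu(\mathcal L(\mathcal A))-\varepsilon .$$

A scheduler of the product can thus copy any scheduler of $\mathcal M$ and jump at time $\tau$ as prescribed by $f$.

**Proposition 4.4.** *The automaton $\mathcal G^{\mathrm{GFM}}$ is good-for-MDP. The equality in Definition 4.1, read as an equality of suprema, also holds for MDPs with countably many states and actions.*

The two lemmas and the proposition are proved in Appendix B.

It remains to draw the algorithmic consequence. Each state of a breakpoint component has exactly one successor per letter. Hence $\Pi_{acc}$ is the event of visiting infinitely often those $(s,q)$ for which $q$ lies in such a component and its $L(s)$-transition is a breakpoint. For finite $\mathcal M$, Fact 2.2 therefore applies to the product. In particular, one scheduler of the product attains $\mathbf{Pr}^{\max}_{\mathcal M}(\mathcal L(\mathcal A))$ exactly, so the $\varepsilon$ of Lemma 4.3 causes no loss.

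Given an arbitrary TELA with $n$ states and condition $\beta$, we put it into DNF, build the product with $\mathcal G^{\mathrm{GFM}}$, and apply Fact 2.2. The result is correct by Theorem 3.3 and Proposition 4.4. Since $2^n+3^nmk=2^{O(n+|\beta|)}$, we obtain the following.

**Theorem 4.5.** *Let $\mathcal B$ be any TELA with $n$ states and condition $\beta$, and let $\mathcal M$ be a finite MDP with rational probabilities. Then $\mathbf{Pr}^{\max}_{\mathcal M}(\mathcal L(\mathcal B))$ can be computed in time $2^{O(n+|\beta|)}\cdot\mathrm{poly}(|\mathcal M|,|\mathcal B|)$.*

## 5 Conclusion

The GFM property of the subset and breakpoint construction follows from two features of its jumps: there are countably many, and successful ones can be postponed. The acceptance condition of $\mathcal A$ matters only for establishing these features and the language equivalence. The proof gives no bound on the time $\tau$, and the algorithm needs none. It would be interesting to find smaller sets of bridges that are closed under postponement and still contain a correct guess for every accepted word.

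## A Proofs for Section 3

**Proof of Lemma 3.5.** In both automata, (a) says exactly that the stated bridge can be taken. From then on the run is unique, and its first coordinate at time $t$ is $R_t$.

Suppose that it is in $(R_r,\varnothing,j)_i$ at time $r$. Splitting off the last transition of a path gives
$$B^j_{r,r}=\varnothing,\qquad B^j_{r,t+1}=\theta_i(B^j_{r,t},w_t)\cup\theta_{i,j}(R_t,w_t),$$
which is the update rule of Definition 3.1. So the next breakpoint arrives at the first time $t>r$ with $B^j_{r,t}=R_t\ne\varnothing$, and there is none if no such $t$ exists. Thus (b) implies that there are infinitely many breakpoints.

Conversely, suppose that there are infinitely many, and fix $r$ and $j$. The counter cycles, so there are times $t>r'\ge r$ with $B^j_{r',t}=R_t\ne\varnothing$. Every state of $R_{r'}$ is reached from $R_r$ by an $i$-path reading $w[r,r')$. Hence $B^j_{r',t}\subseteq B^j_{r,t}\subseteq R_t$, which gives (b). ∎

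**Proof of Lemma 3.6.** Let $(p,R,i)$ be correct for $w$. By (b), we can choose $p=r_0<r_1<\cdots$ such that
$$B^{j_h}_{r_h,r_{h+1}}=R_{r_{h+1}}\ne\varnothing,\qquad\text{where } j_h=(h\bmod k_i)+1 .$$
Form a forest on the nodes $(h,q)$ with $q\in R_{r_h}$. For each node $(h+1,q)$, choose an $i$-path that starts in some $q'\in R_{r_h}$, reads $w[r_h,r_{h+1})$, uses $T^i_{j_h}$ and ends in $q$. Make $(h,q')$ its parent.

All levels are finite and nonempty, so König's lemma gives an infinite branch. Concatenating its paths yields an infinite $i$-path from a state of $R$ that reads $w_pw_{p+1}\ldots$ and uses each of $T^i_1,\ldots,T^i_{k_i}$ infinitely often. By (a), it extends backwards to a run on $w$. This run satisfies $\alpha_i$.

For the converse, let $q_0q_1\ldots$ be the states of a run on $w$ that satisfies $\alpha_i$ and avoids $T^i_0$ from time $p_0\ge1$ on. For $p_0\le p\le t$, put
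$$X_{p,t}=\theta_i(\{q_p\},w[p,t)).$$
This set contains $q_t$, and each guess $(p,\{q_p\},i)$ satisfies (a).

Suppose that such a guess violates (b) for some $r$ and $j$. Then $B^j_{r,t}\subsetneq X_{p,t}$ for all $t>r$. Choose $p'>r$ such that the run enters $q_{p'}$ at time $p'$ by a transition in $T^i_j$. Any $i$-path from $q_{p'}$ can be preceded by the part of the run between times $r$ and $p'$. Therefore
$$X_{p',t}\subseteq B^j_{r,t}\subsetneq X_{p,t}\qquad\text{for all }t\ge p'.$$
If none of these guesses were correct, repeating this step would give $p_0<p_1<\cdots<p_n$ with
$$Q\supseteq X_{p_0,p_n}\supsetneq X_{p_1,p_n}\supsetneq\cdots\supsetneq X_{p_n,p_n}\ne\varnothing .$$
This contradicts $|Q|=n$. ∎

**Proof of Theorem 3.3.** The components $\mathcal{BP}_i$ are deterministic, cannot be left, and contain all accepting transitions. Each has $3^nk_i$ states, and the initial components have $n$ and $2^n$ states. Every accepting run takes a bridge, so Lemmas 3.5 and 3.6 give both language equalities. ∎

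## B Proofs for Section 4

**Proof of Lemma 4.2.** The postponement to time $\tau$ is $(\tau,R_\tau,i)$. It satisfies (a) because $R_\tau\subseteq\theta(R,w[p,\tau))\subseteq\theta(I,w[0,\tau))$. For $\tau\le r\le t$, it defines the same sets $R_t$ and $B^j_{r,t}$ as the original guess. So it inherits (b). ∎

**Proof of Lemma 4.3.** Enumerate all guesses as $g_1,g_2,\ldots$, and let $E_h$ be the set of words for which $g_h$ is correct. Condition (a) and each condition $B^j_{r,t}=R_t\ne\varnothing$ depend on a finite prefix, so $E_h$ is Borel. By Lemma 3.6, $\mathcal L(\mathcal A)=\bigcup_hE_h$. Choose $N\ge1$ with
$$\mu(E_1\cup\cdots\cup E_N)\ge\mu(\mathcal L(\mathcal A))-\varepsilon/2 .$$
By Fact 2.1, choose prefix-determined sets $C_1,\ldots,C_N$ with $\mu(E_h\mathbin{\triangle}C_h)\le\varepsilon/(2N)$. Let $\tau$ be at least the time of each of $g_1,\ldots,g_N$, and so large that $\tau$ letters determine membership in every $C_h$.

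For $u\in\Sigma^\tau$, take the least $h\le N$ with $u\Sigma^\omega\subseteq C_h$, and let $f(u)$ be the postponement of $g_h$ to time $\tau$ along $u$. If there is no such $h$, or if the postponed set is not contained in $\theta(I,u)$, use the default $f(u)=(\tau,\varnothing,1)$.

Consider a word $w\in E_1\cup\cdots\cup E_N$ that lies in none of the sets $E_h\mathbin{\triangle}C_h$. These words have measure at least $\mu(\mathcal L(\mathcal A))-\varepsilon$. For every $h\le N$, we have $w\in C_h$ if and only if $w\in E_h$. So an index $h$ is selected for $u=w[0,\tau)$, and $g_h$ is correct for $w$. By Lemma 4.2, its postponement is correct as well. In particular, it satisfies (a), so it equals $f(u)$. ∎

**Proof of Proposition 4.4.** Write $\mathcal G=\mathcal G^{\mathrm{GFM}}$, and let $\mathcal M$ be finite or countable. By Theorem 3.3, $\mathcal L(\mathcal G)=\mathcal L(\mathcal A)$.

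"$\le$" (as in [12]): Under a scheduler of $\mathcal M\times\mathcal G$, the automaton states are determined by the history in $\mathcal M$. The scheduler therefore induces a scheduler of $\mathcal M$ with the same distribution on paths of $\mathcal M$. Every path in $\Pi_{acc}$ has its label word in $\mathcal L(\mathcal G)$.

"$\ge$": Fix a scheduler $\mathfrak S$ of $\mathcal M$ and $\varepsilon>0$. Apply Lemma 4.3 to the distribution of the label word $w$ under $\mathfrak S$, obtaining $\tau$ and $f$.

Define a scheduler $\mathfrak S'$ of the product that always chooses the action of $\mathcal M$ chosen by $\mathfrak S$. In the automaton, it stays in the initial component until time $\tau-1$. At that time it knows $u=L(s_0)\ldots L(s_{\tau-1})=w[0,\tau)$. If $f(u)=(\tau,R,i)$, it takes the bridge to $(R,\varnothing,1)_i$, which exists because $R\subseteq\theta(I,u)$. Afterwards it follows the unique transitions of $\mathcal{BP}_i$.

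The word $w$ has the same distribution under $\mathfrak S'$ as under $\mathfrak S$. By Lemma 3.5, the run is accepting whenever $f(u)$ is correct for $w$. Hence
$$\Pr\nolimits^{\mathfrak S'}_{\mathcal M\times\mathcal G}(\Pi_{acc})\ \ge\ \Pr\nolimits^{\mathfrak S}_{\mathcal M}(\mathcal L(\mathcal A))-\varepsilon .$$
Since $\mathfrak S$ and $\varepsilon$ were arbitrary, the claim follows. ∎
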